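\documentclass[letterpaper,conference,twocolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\real}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}

\title{Exponentially long transients of core-set consensus\\
in distributed quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-set consensus is a peer-to-peer algorithm for the minimum enclosing ball
problem in which each node keeps $k=\lceil1/\epsilon\rceil$ input vectors. It is
known to reach relative error $\epsilon$ in finite time. We show that, in exact
arithmetic and high dimension, even a crude approximation can take almost as
long as trying all $k$-tuples. On a fixed directed ring of $N=\Omega(k^4)$
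nodes, with one vector per node and non-degenerate data, every node can have
error above $1/2$ for $(\Omega(N/k^3))^k$ rounds, whereas $N^{k+1}$ rounds
always suffice. The lower bound persists if the nodes select the best $k$
vectors they see. We also determine the accuracy that the algorithm does reach
quickly. On a fixed strongly connected digraph whose underlying undirected graph
has diameter $\Delta$, the error is $O(\Delta\sqrt\epsilon)$ in all but
polynomially many rounds. On every such digraph with $\Delta\ge40$, and for
$\epsilon<1/2$, suitable local data sets and initial candidates keep the error
of some node at $\Omega(\min\{1,\Delta\sqrt\epsilon\})$ for a number of rounds
exponential in $1/\epsilon$.
\end{abstract}

\section{Introduction}

Processors that train a classifier over a network can often afford to exchange
only a few samples at a time. Core-sets are attractive in this situation.
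Several kernel methods reduce to computing a minimum enclosing ball \cite{TKC},
and $k=\lceil1/\epsilon\rceil$ input vectors determine its center well enough
for relative error $\epsilon$, whatever the number and dimension of the data
\cite{BC}. In the \emph{core-set consensus} algorithm of Notarstefano \cite{N},
each node repeatedly improves a set of $k$ vectors using its own data and the
sets of its neighbors. The main theorem of \cite{N} gives agreement on an
$\epsilon$-core-set in finite time, without a rate. Since centralized greedy
methods need $O(1/\epsilon)$ iterations \cite{Cl}, one may hope for a bound
polynomial in $1/\epsilon$ and the network size, or at least for a good answer
after early stopping. We show that both hopes fail.

Earlier work falls into two groups. The first concerns optimization with small
summaries. Core-set consensus descends from the constraints consensus algorithm
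of \cite{NB}, where a conservative bound on the completion time is given and
linear growth is conjectured and tested on random problems. The distributed
Frank--Wolfe method of \cite{BLGBS} uses $O(1/\epsilon)$ phases of network-wide
selection and broadcast, and comes with an $\Omega(d/\epsilon)$ communication
lower bound in dimension $d$. In \cite{SBTP}, core-sets for polytope distance
are shown to lose accuracy when merged. For one pass over a stream, the optimal
small-memory approximation ratio for enclosing balls is $2/\sqrt e$ \cite{GHM}.
None of these results bounds the running time of core-set consensus, and we know
of no published superpolynomial lower bound for it.

The second group concerns long improving sequences. Exponential examples are
known for the simplex method \cite{KM}, for Wolfe's minimum-norm-point algorithm
\cite{DHR}, and for local search with pairwise or bounded-arity objectives
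\cite{SY,KCJ,CCKW,HHH}. From this literature we borrow the idea of making local
search run a counter. These examples delay arrival at an exact, possibly local,
optimum. Delaying an \emph{approximation} needs a further mechanism, because a
vector well outside the current ball produces a large improvement as soon as it
is examined. Our mechanism is specific to networks. The $k$ stored vectors form
an almost regular simplex that moves through space while it is passed from node
to node. At all times some vectors lie far outside its ball. By the time it
reaches the nodes that own them, it has moved next to them and away from others.

We make two contributions. First, for $N\ge8\cdot10^4k^4$ we construct an
instance on a directed ring of $N$ nodes that satisfies all hypotheses of
\cite{N}, with one vector per node and the prescribed initialization. Every node
has error above $1/2$ for $(N/(2\cdot10^4k^3))^k$ rounds. For fixed $\epsilon$
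this is within a factor $O(N)$ of the upper bound, and at the cost of a constant
factor in time the radius estimates can be made too small by any given factor.
Second, we show that on fixed strongly connected digraphs the error is
$O(\Delta\sqrt\epsilon)$ outside polynomially many rounds, where $\Delta$ is the
diameter with directions ignored. This bound, capped at one, is tight on every
such digraph with $\Delta\ge40$, for $\epsilon<1/2$, when nodes may hold several
vectors and start from arbitrary subsets of them. Both lower bounds use exact
arithmetic and a dimension equal to the number of vectors. They concern this
exchange scheme, not all distributed algorithms.

Section~\ref{sec:frame} fixes the model. Section~\ref{sec:counter} builds the
counter and its geometric realization. The ring is treated in
Section~\ref{sec:ring} and general networks in Section~\ref{sec:general}.

\section{Core-set consensus framework}
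\label{sec:frame}

Throughout, $0<\epsilon<1$ and $k=\lceil1/\epsilon\rceil\ge2$. Let $c(C)$ and
$r(C)$ be the center and radius of the minimum enclosing ball of a finite set
$C$. The dual quadratic program is
\begin{equation}\label{eq:dual}
r(C)^2=\max_\lambda\sum_{\{p,q\}\subset C}\lambda_p\lambda_q\|p-q\|^2,
\end{equation}
where $\lambda$ ranges over probability vectors. A maximizer is supported on the
boundary of the ball and has mean $c(C)$. Hence, for every $z$, it satisfies
\begin{equation}\label{eq:mean}
\sum_{p\in C}\lambda_p\|z-p\|^2=\|z-c(C)\|^2+r(C)^2 .
\end{equation}

The input is a set $S$ of $N\ge2$ vectors, and $r_*=r(S)$. The \emph{error} of a
nonempty set $C\subset S$ is
\[
\err(C)=\max_{s\in S}\|s-c(C)\|/r_*-1 .
\]
An $\epsilon$-core-set is a set with error at most $\epsilon$. Every nonempty
subset of $S$ has error at most $1$.

Nodes communicate in synchronous rounds over a fixed strongly connected digraph,
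a special case of the model in \cite{N}. We write $D$ for its diameter and
$\Delta\le D$ for the diameter of the underlying undirected graph. Node $i$ owns
a nonempty set $S_i$, with $S=\bigcup_iS_i$. It stores a nonempty
\emph{candidate} $C_i(t)$ of at most $k$ vectors, with $C_i(0)\subset S_i$. Its
\emph{pool} $Q_i(t)$ is the union of $S_i$, $C_i(t)$ and the candidates of its
in-neighbors at time $t$.

To compute $C_i(t+1)$, the algorithm of \cite{N} takes a set $C$ of largest
radius among these candidates and runs the following routine of B\u{a}doiu and
Clarkson \cite{BC}.
\begin{itemize}
\item Add to $C$ a vector of the pool farthest from $c(C)$.
\item Drop the entry whose removal leaves the largest radius.
\item If the radius has increased, repeat. Otherwise undo the exchange and stop.
\end{itemize}
Sets with fewer than $k$ vectors are padded with repetitions.

Call a set $C\subset Q$ of at most $k$ vectors \emph{stable in $Q$} if, for some
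$q\in Q$ farthest from $c(C)$, no subset of $C\cup\{q\}$ with at most $k$
vectors has radius larger than $r(C)$. An execution is \emph{admissible} if each
$C_i(t+1)$ is stable in $Q_i(t)$, and its radius is at least that of $C_i(t)$
and of every received candidate. Executions of core-set consensus are admissible
however ties are broken. So are those in which each node chooses a subset of at
most $k$ vectors of its pool with the largest possible radius.

The convergence theorem of \cite{N} is stated under the following condition.

\begin{assumption}[Non-degeneracy]\label{ass:nd}
Distinct $k$-element subsets of $S$ have distinct radii.
\end{assumption}

\begin{remark}[Counting bound]\label{rem:count}
Let the routine be deterministic, and let ties between candidates be broken by a
common total order, as proposed in \cite{N}. The argument of \cite{N} then gives
convergence within $(D+1)N^k$ rounds. Indeed, there are at most $N^k$
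candidates, and the best one in the network never gets worse. If it stays the
same for $D+1$ rounds, then all nodes hold it and a fixed point has been
reached. \hfill$\square$
\end{remark}

\section{A counter made of enclosing balls}
\label{sec:counter}

In this section we represent an integer below $n^{k-1}$ by $k$ objects called
tokens, of which $k-1$ carry digits and one carries a checksum. The counter
advances by replacing its oldest token. The checksum keeps a replacement from
making the counter jump.

\subsection{Windows: definition and preliminaries}

Let $K=k-1$, let $n$ be a positive multiple of $8$, and let $P\ge4k$ be a
multiple of $2k$. The \emph{fields} of an integer $X\ge0$ are
\[
\xi_a(X)=\lfloor X/n^{a-1}\rfloor\bmod 8n,\qquad a=1,\dots,K.
\]
We say that $\xi'$ \emph{matches} $\xi$ if $\xi'\equiv\lfloor\xi/n\rfloor$
modulo $8$. Put $u(\xi)=\xi\bmod n$ if $\lfloor\xi/n\rfloor$ is even, and
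$u(\xi)=n-1-(\xi\bmod n)$ otherwise. The numbers $u(\xi_a(X))$ form the
reflected Gray code of $X$ \cite[Sec.~7.2.1.1]{Kn}. Let $U(X)$ be their sum. We
use three elementary facts.

(F1) Each field of $X$ matches the preceding one. Conversely, if
$\xi_1,\dots,\xi_K\in\{0,\dots,8n-1\}$ have this property and $\xi_K<n$, they
are the fields of $\sum_an^{a-1}(\xi_a\bmod n)$.

(F2) The difference $\xi_a(X+1)-\xi_a(X)$ is $0$ or $1$ modulo $8n$.

(F3) For $X<n^K-1$, passing from $X$ to $X+1$ changes exactly one of the numbers
$u(\xi_a)$, by $\pm1$. For $X=n^K-1$ it changes none. This is because a digit
that wraps from $n-1$ to $0$ keeps its value of $u$. In particular,
$U(X)\equiv X$ modulo $2$ for $X<n^K$.

For $0\le X\le n^K-2$ and $1\le a\le K$, define the labels
\begin{align*}
\ell_0(X)&=(X\bmod8,\;U(X)),\\
\ell_a(X)&=(\xi_a(X),\;\xi_a(X+1)).
\end{align*}
Over all $a=0,\dots,K$ there are at most $8Kn+16Kn\le24kn$ labels. A
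\emph{token} has a \emph{position} $x\in\mathbb Z_P$ and a label of the form
$\ell_a(X)$, where $a=x\bmod k$. Different tokens may agree in both. If $a=0$,
the token is a \emph{head} and we write its label as $(\chi,v)$. Otherwise it is
a \emph{digit $a$} and we write its label as $(\xi_a^-,\xi_a^+)$.

A \emph{window ending at $x$} is a set of $k$ tokens with positions
$x-k+1,\dots,x$. Let $b=x\bmod k$. Digits $1,\dots,b$ come after the head and
are called \emph{new}. The others come before it and are called \emph{old}. The
\emph{reading} of a digit is $\xi_a^-$ if it is new and $\xi_a^+$ if it is old.
We impose the following conditions.

(C1) The reading of digit $1$ is congruent to $\chi$ modulo $8$.

(C2) For each $a<K$, the reading of digit $a+1$ matches that of digit $a$. If
both digits are old or both are new, their other entries match as well.

Let $\nu$ be the number of these $K$ conditions that fail. The \emph{counter} of
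the window is $X=\sum_an^{a-1}(\xi_a\bmod n)$, where the $\xi_a$ are its
readings. Put
\[
\sigma=\sum_{a=1}^Ku(\xi_a^+)-v,\qquad
e=\sum_{a=1}^b|u(\xi_a^+)-u(\xi_a^-)| .
\]
The window is \emph{valid} if $\nu=0$ and $\sigma^2=e$. With $M=kn^K$, its
\emph{score} is
\begin{equation}\label{eq:score}
F=kX+b-M(\sigma^2-e)-kM\nu .
\end{equation}

An \emph{$x$-window} is a valid window ending at $x-1$ or at $x$. Its
\emph{level} $Y$ is $X+1$ if $k\mid x$ and it ends at $x-1$, and is $X$
otherwise. Its score is therefore $kY+(x\bmod k)$ if it ends at $x$, and one
less if it ends at $x-1$. In the latter case, if $Y\le n^K-2$, a token at
position $x$ with label $\ell_{x\bmod k}(Y)$ is called a \emph{successor} of the
window.

\begin{lemma}\label{lem:counter}
The following statements hold.
\begin{enumerate}
\item A window is valid if and only if $F\ge0$.
\item Replacing the first token of an $x$-window ending at $x-1$ by a successor
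gives an $x$-window of the same level.
\item Let $\mathcal W$ be a family of $x$-windows whose levels differ by at most
one. Let $V$ be an $x$-window all of whose tokens, with at most one exception,
belong to members of $\mathcal W$. Then $V$ has the level of a member of
$\mathcal W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\nu=0$. By (F1), the readings are the fields of $X$. We claim that
every new digit satisfies
\begin{equation}\label{eq:new}
\xi_a^+=\xi_a(X+1).
\end{equation}
For $a=1$ this follows from the form of the labels. If it holds for $a$, and
digit $a+1$ is new, then $\xi_{a+1}^+\equiv\xi_{a+1}(X+1)$ modulo $8$ by (C2).
By (F2), both numbers exceed $\xi_{a+1}(X)$ by $0$ or $1$ modulo $8n$, so they
are equal.

By (F3) we now have $e\in\{0,1\}$ and $\sigma=U(X)-v\pm e$. Since
$U(X)\equiv X\equiv\chi\equiv v$ modulo $2$, the integer $\sigma$ has the parity
of $e$, and $\sigma^2\ge e$. An invalid window with $\nu=0$ thus pays a penalty
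of at least $M$ in \eqref{eq:score}. A window with $\nu\ge1$ pays at least
$kM-KM=M$, because $e\le K$ always. As $0\le kX+b<M$, statement (i) follows.

In (ii), let $Y$ be the level. By \eqref{eq:new}, the readings of the resulting
window are the fields of $Y$, and (C1) and (C2) hold. If the successor is a
head, then $\sigma=e=0$. If it is a digit whose two entries have the same value
of $u$, then $\sigma$ and $e$ do not change. Otherwise (F3) shows that $e=0$,
and hence $\sigma=0$, before the replacement. Afterwards $\sigma^2=e=1$.

For (iii), we record three consequences of the above for $x$-windows. First, if
the level is $Y$, digit $a$ has an entry equal to $\xi_a(Y)$. It is $\xi_a^-$ if
the digit comes after position $x-(x\bmod k)$, and $\xi_a^+$ otherwise. Hence
$Y<n^K$, and two $x$-windows sharing digit $a$ have levels with the same $a$th
field. Second, $|U(Y)-v|\le2$. Third, two $x$-windows sharing their head have
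levels congruent modulo $8$.

Let $Z$ be the level of $V$. Choose a member of $\mathcal W$ containing the head
of $V$ or, if there is none, its digit $1$. The level $Y_1$ of this member
satisfies $Z\equiv Y_1$ modulo $8$. It suffices to show that
$\xi_a(Z)\equiv\xi_a(Y_1)$ modulo $8$ implies $\xi_a(Z)=\xi_a(Y_1)$. Indeed,
(F1) then gives the congruence for $a+1$, and induction yields $Z=Y_1$.

If digit $a$ of $V$ belongs to a member of $\mathcal W$, the implication follows
from (F2). Otherwise digit $a$ is the exception, the head is shared, and
$|U(Z)-U(Y_1)|\le4$. Let $Y_2$ be the level of a member containing digit $a+1$
of $V$, or let $Y_2=Y_1$ if $a=K$. Then
$\lfloor\xi_a(Z)/n\rfloor=\lfloor\xi_a(Y_2)/n\rfloor$, so
\begin{align*}
|\xi_a(Z)-\xi_a(Y_2)|&=|u(\xi_a(Z))-u(\xi_a(Y_2))|\\
&\le|U(Z)-U(Y_1)|+1\le5 .
\end{align*}
Here we used that every other field of $Z$ is a field of one of the at most two
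levels in $\mathcal W$, and that their Gray codes differ by at most one in
total. By (F2), $\xi_a(Z)$ and $\xi_a(Y_1)$ are within distance $6$ modulo $8n$.
Being congruent modulo $8$, they are equal.
\end{proof}

\subsection{From scores to radii}

We first write the score as a sum over pairs. Expand $\sigma^2$ in
\eqref{eq:score}. Assign every term that involves just one digit, alone or with
the head, to the pair formed by that digit and the head. The positions of this
pair determine whether the digit is new. Assign the term in $v^2$ to the head
and digit $1$. The remaining terms involve two digits. This includes (C2): if
digit $a+1$ directly follows digit $a$, both entries must match, and otherwise
$\xi_{a+1}^+$ must match $\xi_a^-$.

We obtain integer weights $w(p,q)$ for tokens at cyclic distance $1,\dots,k-1$.
They depend only on the positions and labels of $p$ and $q$, and their sum over
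the pairs of a window is its score. Let $A=2k^2\max\{1,\max|w|\}$. For tokens at
positions $x-k$ and $x$, put
\[
w(p,q)=-A\,\bigl(2k-(x\bmod2k)\bigr).
\]
For distinct tokens at distance $0$ or more than $k$, put $w(p,q)=-3kA$. Finally,
put $w(p,p)=0$, and let $w(C)$ be the sum of the weights over the pairs of $C$.
Since $P\ge4k$, a set of $k$ tokens that is not a window contains a pair of
weight at most $-A$. Thus \emph{a set $C$ of $k$ tokens has $w(C)\ge0$ if and
only if it is a valid window}.

Now consider a finite set of tokens. Assign to each token $p$ a \emph{site}
$\alpha(p)$, so that tokens with the same site have the same position. Give each
site $\alpha$ a Euclidean vector $y_\alpha$, its \emph{anchor}. Choose a
symmetric and reflexive relation ``near'' on the sites such that
\begin{equation}\label{eq:near}
\sum_{\beta\text{ near }\alpha}\|y_\alpha-y_\beta\|^2\le1
\quad\text{for all }\alpha .
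\end{equation}
Let $E_{\alpha\beta}=\frac12\|y_\alpha-y_\beta\|^2$ for near sites and
$E_{\alpha\beta}=0$ otherwise. By \eqref{eq:near}, $I+E$ is positive definite.
For small $\eta>0$ there are therefore linearly independent vectors $g_p$ with
\[
g_p^Tg_q=I_{pq}+(I+E)_{\alpha(p)\alpha(q)}-\tfrac\eta2w(p,q).
\]
Identify token $p$ with the vector $(y_{\alpha(p)},g_p)$. Then $\|g_p\|^2=2$.
For $p\ne q$, the quantity $\|p-q\|^2-\eta w(p,q)$ equals
\begin{equation}\label{eq:dist}
\begin{cases}
2&\text{for equal sites},\\
4&\text{for distinct near sites},\\
4+\|y_{\alpha(p)}-y_{\alpha(q)}\|^2&\text{otherwise}.
\end{cases}
\end{equation}
A set of tokens is \emph{local} if its sites are pairwise near. The anchors have
no effect on distances within a local set. This is what allows a candidate to
travel with almost no growth.

\begin{lemma}\label{lem:geom}
For all sufficiently small $\eta>0$, the following holds for every local set
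$Q$.
\begin{enumerate}
\item Every $C\subset Q$ with $1\le|C|\le k$ has $r(C)<\sqrt2$. If $W\subset Q$
is a valid window, then $r(C)<r(W)$ unless $C$ is a valid window with
$F(C)\ge F(W)$.
\item Let $Q$ contain a valid window $W$ ending at $x-1$ and a successor of $W$.
If $2k\mid x$, suppose that $Q$ has no token at position $x-k-1$. Then every
token of $Q$ farthest from $c(W)$ has position $x$. Exchanging it for the first
token of $W$ gives an $x$-window of the same level and larger radius. Exchanging
it for any other token decreases the radius.
\end{enumerate}
For fixed $\eta$, these properties survive sufficiently small perturbations of
the vectors.
\end{lemma}

\begin{proof}
If $C$ has $k$ distinct sites, the objective in \eqref{eq:dual} is
$2(1-\|\lambda\|^2)+\eta\sum\lambda_p\lambda_qw(p,q)$. Its maximizer is uniform
up to $O(\eta)$, and
\[
r(C)^2=2(1-1/k)+\eta\,w(C)/k^2+O(\eta^2).
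\]
If $C$ has fewer sites, then $r(C)^2<2(1-1/k)$ at $\eta=0$. There are finitely
many sets, so (i) follows.

For (ii), let $\deg q=\sum_{p\in W}w(q,p)$. If the site of $q$ does not occur in
$W$, then \eqref{eq:mean} gives
\[
\|q-c(W)\|^2+r(W)^2=4+(\eta/k)\deg q+O(\eta^2).
\]
Otherwise the left side is at most $4-2/k+O(\eta)$. The successor is of the
first kind. So a farthest token is of that kind and maximizes the degree among
such tokens.

Up to an error of $A/4$, the degree is $-A(2k-(x\bmod2k))$ at position $x$, and
$-A(2k-((x-1)\bmod2k))$ at position $x-k-1$. At all other positions it is at
most $-3kA+A/4$. A farthest token therefore has position $x$.

At that position, the degree differs by a constant from the score obtained by
exchanging the token for the first token of $W$. The successor obtains
$F(W)+1$, so the farthest token also yields a valid window. By
Lemma~\ref{lem:counter}(iii) it has the level of $W$, and by (i) it has larger
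radius. The other exchanges do not give windows. All conclusions rest on
finitely many strict inequalities between radii or distances, which proves the
last assertion.
\end{proof}

\section{Slow convergence on a ring}
\label{sec:ring}

\subsection{Instance description}

Let $R\ge1$ be an integer and let $N\ge8\cdot10^4R^2k^4$. Put $P=400R^2k^3$, and
let $n$ be the largest multiple of $8$ with $25nP\le N$. Then
\begin{equation}\label{eq:n}
n\ge8k,\qquad n\ge N/(2\cdot10^4R^2k^3).
\end{equation}

The ring consists of \emph{blocks} $x=0,\dots,P-1$, in this order, and each node
owns one token. Block $x$ begins with one \emph{supplier} node for each label
available at position $x$. It ends with $k$ \emph{seed} nodes, whose tokens have
positions $x-k+1,\dots,x$, in this order. Among the seeds, old digits have
labels $\ell_a(0)$ and the other tokens have labels $\ell_a(1)$. They form a
valid window with counter $1$. The last seed is the \emph{guard} of the block.

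The edge entering block $x$ is a \emph{gate} if $k\mid x$. There are at most
$24kn+k^2\le25kn$ nodes between consecutive gates. We add suppliers with
repeated labels so that there are at least $25kn$ nodes between consecutive
gates and $N$ nodes in all.

The site of a token is its position, and two sites are near if their cyclic
distance is at most $k$. Let $\omega$ be the $P$-periodic function with
$\omega(z)=z-z^2/P$ on $[0,P]$, which gives the resistance distance on a cycle.
We take anchors with
\[
\|y_x-y_{x'}\|^2=k^{-3}\omega(x-x'),\qquad\sum_xy_x=0 .
\]
They are obtained by centering the vectors
$k^{-3/2}(\mathbf1_{\{1,\dots,x\}}-(x/P)\mathbf1)\in\real^P$. Condition
\eqref{eq:near} holds because $k^{-3}k(k+1)\le1$. All anchors have the same
norm, and averaging the squared distances gives
\begin{equation}\label{eq:anchor}
\|y_x\|^2=\frac{P^2-1}{12Pk^3}\le\frac{100R^2}3 .
\end{equation}
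Moreover, $\|y_x-y_{x+P/2}\|=10R$.

\subsection{Analysis}

We first check that the data can be made non-degenerate.

\begin{lemma}\label{lem:nd}
The vectors can be chosen so that Lemma~\ref{lem:geom} and
Assumption~\ref{ass:nd} hold, $\|g_p\|^2=2$ for all $p$, and every set stable in
a pool $Q$ has $\min\{k,|Q|\}$ elements.
\end{lemma}

\begin{proof}
Let $\eta=0$ and $1\le|C|\le k$. We claim that every token $p\notin C$ lies
strictly outside the ball of $C$. Take a maximizer $\lambda$ in \eqref{eq:dual},
discard the tokens of weight zero, and put $\phi(z)=\sum_q\lambda_q\|z-q\|^2$.
By \eqref{eq:mean}, $\phi=2r(C)^2$ on the remaining tokens, and we must show
that $\phi(p)>2r(C)^2$. If $p$ shares its site with a remaining token $q$, then
$\phi(p)-\phi(q)=2\lambda_q>0$ by \eqref{eq:dist}.

Otherwise, shift the positions so that $p$ is at $0$, and repeat them
periodically on the integers. Let $q_-$ be a remaining token of largest weight
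with position in $[-k,-1]$. If there is none, let $q_-$ be one with the largest
negative position. Call its position $-m_-$. Define $q_+$ and $m_+$
symmetrically, and let $\theta_\pm=m_\mp/(m_-+m_+)$. For a token $q$ at position
$x_q$, write $f_q(z)=k^{-3}\omega(z-x_q)$. Comparing $\phi(p)$ with
$\theta_-\phi(q_-)+\theta_+\phi(q_+)$ by means of \eqref{eq:dist} gives
\[
\phi(p)-2r(C)^2\ge4\theta_-\lambda_{q_-}+4\theta_+\lambda_{q_+}
-\sum_q\lambda_qL_q .
\]
Here $L_q=\theta_-f_q(-m_-)+\theta_+f_q(m_+)$ if $q$ is near $p$, and $L_q$ is
this expression minus $f_q(0)$ otherwise.

If $q$ is not near $p$, no copy of its position lies in $(-m_-,m_+)$. Then $f_q$
is concave on this interval and $L_q\le0$. If $q$ has position $-j$ with
$1\le j\le k$, then $m_-\le k$ and $\theta_+\le k\theta_-$. Using
$\omega(z)\le|z|$ and $\theta_+m_+=\theta_-m_-$, we get
\[
k^3L_q\le\theta_-|m_--j|+\theta_+(m_++j)\le\theta_-(2k+k^2).
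\]
There are at most $k$ such tokens, each of weight at most $\lambda_{q_-}$. They
contribute at most $2\theta_-\lambda_{q_-}$ to the sum. The positive side is
symmetric, and the claim follows.

The claim persists for small $\eta>0$ and under small perturbations. It shows
that a proper subset of $Q$ with fewer than $k$ elements is not stable. It also
shows that all optimal weights of a $k$-element set are positive.

Given distinct $k$-element sets $C$ and $C'$, choose a pair $\{p,q\}$ contained
in $C$ but not in $C'$. By \eqref{eq:dual}, decreasing $g_p^Tg_q$ strictly
increases $r(C)$ and leaves $r(C')$ unchanged. So $r(C)=r(C')$ holds only on a
closed nowhere dense set of off-diagonal Gram entries. An arbitrarily small
perturbation avoids these finitely many sets.
\end{proof}

\begin{theorem}\label{thm:ring}
Let $k=\lceil1/\epsilon\rceil\ge2$, let $R\ge1$ be an integer, and let
$N\ge8\cdot10^4R^2k^4$. There are $N$ distinct vectors of equal norm in
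$\real^N$, satisfying Assumption~\ref{ass:nd} and placed one per node on a
directed ring, such that every admissible execution has
\[
\err(C_i(t))>\tfrac12\quad\text{and}\quad r(C_i(t))<r_*/R
\]
for all nodes $i$ and all times
\[
t\le\left(\frac{N}{2\cdot10^4R^2k^3}\right)^{k}.
\]
\end{theorem}

\begin{proof}
We use the instance above, which lies in a space of dimension at most $N$. By
\eqref{eq:n} it suffices to consider $t\le n^k$. The proof has three steps. We
establish an invariant at time $k-1$, show that it is preserved, and deduce the
two inequalities.

\emph{Step 1: the invariant.} Let $h_i(m)$ be one plus the number of gates,
counted with multiplicity, on the walk of $m$ edges that ends at node $i$. The
spacing of the gates gives $h_i(m+k)\le h_i(m)+1$ and
\begin{equation}\label{eq:h}
h_i(n^k)\le2+n^K/(25k)\le n^K-2 .
\end{equation}
For a node $i$ in block $x$, let $o_i\ge1$ be the distance to $i$ from the guard
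of block $x-1$. A \emph{start-up set} for $(i,t)$ consists of $k$ tokens owned
by nodes of block $x$ or by the last $k-1$ seeds of block $x-1$, the latter
being allowed only if $o_i\le t$. Its positions lie in $[x-k+1,x]$.

We claim that, for $k-1\le t\le n^k$, each node $i$ in block $x$ satisfies one
of the following.

(A) $C_i(t)$ is an $x$-window with level between $h_i(t-k+1)$ and $h_i(t)$. If
it ends at $x-1$, a supplier after $i$ in block $x$ owns a successor of it.

(B) $C_i(t)$ is a start-up set for $(i,t)$ and is not a valid window, $i$ is not
a guard, and $t-k+1<o_i$.

In particular, the guard of block $x$ holds a valid window ending at $x$.

By Lemma~\ref{lem:nd}, for $t\le k-1$ the set $C_i(t)$ consists of the tokens of
nodes $i-t,\dots,i$. Hence $C_i(k-1)$ is a start-up set, and it is valid at the
guards. If it is not valid, (B) holds. If it is valid, it ends at $x$. The seeds
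of block $x$ form an $x$-window of level $1$. Those of block $x-1$ form an
$x$-window of level $2$ if $k\mid x$, and of level $1$ otherwise. Apply
Lemma~\ref{lem:counter}(iii) to the former window, together with the latter if
$o_i\le k-1$. The level of $C_i(k-1)$ lies between $1$ and $h_i(k-1)$, so (A)
holds.

\emph{Step 2: preservation.} Assume the claim at time $t<n^k$, and fix $i$ in
block $x$. Call $C_i(t)$ and $C_{i-1}(t)$ the \emph{inputs}, and put
\[
J=[\,h_i(t-k+1),\;h_i(t+1)\,].
\]
This interval contains at most two integers.

If $i-1$ is the guard of block $x-1$, its window becomes an $x$-window ending at
$x-1$. Its level rises by one exactly when $(i-1,i)$ is a gate, and by
\eqref{eq:h} a supplier in block $x$ owns a successor. In all cases, therefore,
a valid input is an $x$-window with level in $J$. If it ends at $x-1$, a
supplier at or after $i$ in the block owns a successor. An invalid input is a
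start-up set for $(i,t+1)$. The positions in the pool lie in $[x-k,x]$, so the
pool is local.

Let $V=C_i(t+1)$. If $V$ is not a valid window, neither input is valid, by
Lemma~\ref{lem:geom}(i). Then both satisfy (B), and so does $V$ at time $t+1$.

Suppose that $V$ is valid, and hence an $x$-window. Let $\mathcal W$ consist of
the valid inputs. If some input is invalid, then $\min J=1$. In that case add
to $\mathcal W$ the seed window of block $x$ and, if $o_i\le t+1$, that of block
$x-1$. All levels in $\mathcal W$ lie in $J$.

At most one token of $V$ lies outside the members of $\mathcal W$. If both
inputs are valid, it can only be the token owned by $i$. Otherwise it can only
be a token at position $x$. By Lemma~\ref{lem:counter}(iii), $V$ has the level
of a member of $\mathcal W$, which is at most $h_i(t+1)$.

This level is also at least $h_i(t-k+2)$. If $C_{i-1}(t)$ is valid, its level as
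an $x$-window is at least this number, and $F(V)\ge F(C_{i-1}(t))$ by
Lemma~\ref{lem:geom}(i). If it is invalid, then $t-k+2<o_i$ and the number is
$1$.

It remains to treat the case where $V$ ends at $x-1$. We show that some input
ending at $x-1$ has the level of $V$. The token of $V$ at position $x-k$ comes
from a valid input ending at $x-1$. If $k\mid x$, this token is the head, so the
two levels are congruent modulo $8$, and hence equal. If $k\nmid x$, both seed
windows have level $1$, so the level of $V$ is at most that of some valid input
$W$. Since $F(V)\ge F(W)$, that input has the same level and ends at $x-1$.

Thus a supplier at or after $i$ in the block owns a successor of $V$. It is not
$i$ itself, since then $V$ would not be stable, by Lemma~\ref{lem:geom}(ii).
This proves (A).

\emph{Step 3: accuracy.} For all $t\le n^k$, the candidate $C$ of a node in
block $x$ has positions in $[x-k,x]$. Hence $r(C)<\sqrt2$. Opposite anchors give
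$r_*\ge5R$, so $r(C)<r_*/R$.

The anchor component of $c(C)$ is a convex combination of anchors near $y_x$,
and lies within distance $1$ of $y_x$. A token at position $x+P/2$ is therefore
at distance at least $10R-1\ge9R$ from $c(C)$. On the other hand,
\eqref{eq:anchor} gives $r_*\le(100R^2/3+2)^{1/2}<6R$. Hence $\err(C)>1/2$.
\end{proof}

\begin{remark}[Sharpness]
Fix $\epsilon\le1/2$ and take $R=1$. No node holds an $\epsilon$-core-set during
the first $\Omega(N^k)$ rounds, while Remark~\ref{rem:count} gives convergence
within $N^{k+1}$ rounds. If instead $N=8\cdot10^4k^4$, the delay is $(4k)^k$.
So no bound polynomial in $N$, the dimension and $1/\epsilon$ is possible, even
for reaching error $1/2$. In comparison, the streaming algorithm of \cite{GHM},
started at a designated node, reaches error $0.22$ in one lap. \hfill$\square$
\end{remark}

\begin{remark}[Classification]
The vectors have equal norm. They are thus feature vectors of a kernel with
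constant diagonal, and the example is an instance of the support vector data
description problem considered in \cite{N,TKC}. \hfill$\square$
\end{remark}

\section{Accuracy on a general network}
\label{sec:general}

The ring example uses many hops to move a candidate far. We now bound how far a
candidate can move in one hop without growing, and show that the bound is
attained up to a constant.

\subsection{An upper bound}

The next lemma follows the argument of \cite{BC}. We accept a weaker constant in
exchange for a short proof.

\begin{lemma}\label{lem:cover}
Let $\gamma=4/(k-1)$. If $C$ is stable in $Q$, then $Q$ lies within distance
$\sqrt{1+\gamma}\,r(C)$ of $c(C)$.
\end{lemma}

\begin{proof}
Let $q$ be the farthest vector in the definition of stability. Put $r=r(C)$,
$\rho=\|q-c(C)\|$ and $C^+=C\cup\{q\}$, and assume $\rho>r$. Give $q$ the weight
$(\rho^2-r^2)/(2\rho^2)$ and rescale the optimal weights of $C$. Then
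\eqref{eq:dual} and \eqref{eq:mean} yield $r(C^+)\ge(\rho^2+r^2)/(2\rho)>r$. By
stability, $|C^+|=k+1$.

Let $\lambda_1,\lambda_2$ be the two smallest optimal weights of $C^+$, at
vectors $p_1,p_2$, and let $\mu=2/(k+1)$. Move both weights to one of these
vectors, chosen with probability proportional to its weight. The expected loss
in \eqref{eq:dual} is $\lambda_1\lambda_2\|p_1-p_2\|^2\le\mu^2r(C^+)^2$.
Stability gives $r^2\ge(1-\mu^2)r(C^+)^2$. Together, the two bounds give
$(\rho^2-r^2)/(\rho^2+r^2)\le\mu$, that is, $\rho^2\le(1+\gamma)r^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider an admissible execution on a fixed strongly connected digraph with at
least two nodes, with any data and initial candidates. At all times $t$ except
at most $O(Dk\log(2\Delta))$ of them, every node $i$ satisfies
\[
\max_{s\in S}\|s-c(C_i(t))\|\le
\Bigl(1+\frac{20\Delta}{\sqrt k}\Bigr)\,r(C_i(t)).
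\]
In particular, $\err(C_i(t))\le20\Delta\sqrt\epsilon$ at these times.
\end{theorem}

\begin{proof}
Let $\bar r(t)=\max_ir(C_i(t))$, which is nondecreasing and at most $r_*$. Call
$t\ge D+1$ \emph{good} if $\bar r(t+1)^2\le(1+\gamma)\bar r(t-D)^2$.

Fix a good $t$ and put $r_0=\bar r(t-D)$. All radii at time $t$ are at least
$r_0$. By Lemma~\ref{lem:cover}, the pool $Q_i(t)$ lies within $(1+\gamma)r_0$
of $c(C_i(t+1))$. If $j$ is $i$ or an in-neighbor of $i$, then \eqref{eq:mean}
gives
\[
\|c(C_i(t+1))-c(C_j(t))\|^2\le(2\gamma+\gamma^2)r_0^2 .
\]
So the centers of adjacent nodes at time $t$ are within
$2\sqrt{2\gamma+\gamma^2}\,r_0\le14r_0/\sqrt k$ of each other, where we used
$\gamma\le\min\{4,8/k\}$. Also, each $S_j$ lies within
$(1+\gamma)r_0\le(1+6/\sqrt k)r_0$ of $c(C_j(t))$. Summing along an undirected
path of length at most $\Delta$ proves the inequality.

We now count the other times. At time $1$, the ball of radius
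$\sqrt5\,\bar r(1)$ around the center of node $i$ contains $Q_i(0)$. The pools of
adjacent nodes intersect, so $r_*\le(2\Delta+1)\sqrt5\,\bar r(1)$. For the times
$t\ge D+1$ in one residue class modulo $D+1$, the intervals $[t-D,t+1]$ have
disjoint interiors. Hence each class contains at most
$\log(5(2\Delta+1)^2)/\log(1+\gamma)=O(k\log(2\Delta))$ such times that are not
good.
\end{proof}

\subsection{A matching example on every network of diameter at least 40}

The next result applies to undirected graphs too. Unlike
Theorem~\ref{thm:ring}, it uses the specific routine of \cite{BC}, gives each
node several vectors, and does not claim Assumption~\ref{ass:nd}. It also
prescribes the initial candidates, whereas \cite{N} suggests a random choice for
nodes with more than $k$ vectors.

\begin{theorem}\label{thm:lower}
Let $k\ge3$, let $n$ be a positive multiple of $8$, and consider any fixed
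strongly connected digraph with $\Delta\ge40$. There are data, with at most
$48kn+1$ vectors per node, and initial candidates with the following property.
In core-set consensus, with any tie-breaking, at all times $t\le n^{k-1}/4$,
\begin{enumerate}
\item some node has error at least $\frac1{31}\min\{1,\Delta/\sqrt k\}$;
\item every node has $r_*\ge\frac{\Delta}{15\sqrt k}\,r(C_i(t))$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct the data, follow the execution, and then estimate the error.

Choose a root at undirected distance $\Delta$ from some node. The \emph{layer}
of a node is its undirected distance from the root. Take $P=4k$ and
$I_j=\{2kj,\dots,2kj+2k-1\}\subset\mathbb Z_P$, so that $I_{j-1}=I_{j+1}$ is the
complement of $I_j$. A node in layer $j$ owns one token for each label at each
position in $I_j$. Its initial candidate is the window with labels $\ell_a(1)$
on the second half of $I_j$.

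The site of a token is the pair (layer, position). Sites are near if their
layers differ by at most $2$. Sites in layer $j$ have the anchor
$j\delta\in\real$, where $\delta=1/(5\sqrt k)$. The sum in \eqref{eq:near} is at
most $20k\delta^2<1$.

The root owns one more vector, $z=(\delta+3/k-\sqrt2,\,0)$. At $\eta=0$, the
center of a valid window of tokens from layers $0$ and $1$ is its centroid
$(\bar y,\bar g)$, with $0\le\bar y\le\delta$ and $\|\bar g\|^2\le5/(2k)$. Its
squared distance from $z$ is at most
\[
(\sqrt2-3/k)^2+5/(2k)<2(1-1/k),
\]
because $k\ge3$. For small $\eta$, then, $z$ is strictly inside the ball of each
such window, and the routine does not select it.

We claim that a node in layer $j$ holds at time $t$ a valid window on the second
half of $I_j$, made of tokens of layer $j$, with counter at most $2t+1$. This is
true at time $0$. Assume it at time $t$, with $t+1\le n^K/4$. The tokens in the
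pool of a node in layer $j$ form a local set. Those with positions in $I_j$
belong to layer $j$, and none has a position in the first half of $I_{j+1}$.

If the routine starts from a candidate of layer $j\pm1$, this window ends at
$2kj-1$. Lemma~\ref{lem:geom}(ii) applies successively to each $x\in I_j$.
Indeed, the node owns the successors, since the levels are at most
$2t+3\le n^K-2$, and position $2kj-k-1$ is absent from the pool. After $2k$
exchanges the window occupies the second half of $I_j$, and its counter has
grown by $2$. A candidate of layer $j$ occupies these positions from the start.

Let $x$ be the last position of $I_j$. Position $x+1$ is absent from the pool,
so any further improving exchange gives an $x$-window whose score is not
smaller. By Lemma~\ref{lem:counter}(iii) it has the same level, and hence also
ends at $x$. This proves the claim.

All candidates thus have radius below $\sqrt2$, while $r_*\ge\Delta\delta/2$.
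This gives (ii). The center $(\Delta\delta/2,0)$ shows that
$r_*\le\sqrt2+\Delta\delta/2$. The center of a candidate in layer $\Delta$ has
first coordinate $\Delta\delta$. Its distance from $z$ shows that its error is
at least
\[
\frac{\Delta\delta/2-\delta-3/k}{\sqrt2+\Delta\delta/2}
\ge\frac{\Delta\delta/4}{\sqrt2+\Delta\delta/2}
=\frac{\Delta}{20\sqrt{2k}+2\Delta},
\]
where we used $3/k\le9\delta$ and $\Delta\ge40$. This gives (i).
\end{proof}

\begin{remark}
Take an undirected path of $41$ nodes and $n=8$. As $\epsilon\to0$, there are
only $O(1/\epsilon)$ vectors in total, yet the largest error remains
$\Omega(\sqrt\epsilon)$ for $2^{\Omega(1/\epsilon)}$ rounds. \hfill$\square$
\end{remark}

\section{Conclusions}

For fixed $\epsilon\le1/2$, the counting bound behind the finite-time
convergence of core-set consensus is tight on directed rings up to a factor
$O(N)$, even if one asks only for error $1/2$ at a single node. On fixed
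networks with $\Delta\ge40$, arbitrary local data and arbitrary initial
candidates, the error is $O(\min\{1,\Delta\sqrt\epsilon\})$ outside polynomially
many rounds, and can stay of this order for a time exponential in $1/\epsilon$.
Both examples depend on nodes accepting arbitrarily small improvements, and they
do not apply to variants that refuse them. We leave open the remaining factor
$N$, and whether the delay of Theorem~\ref{thm:ring} can occur on an undirected
graph with one vector per node.

\end{document}
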